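# Sequentially decoupling estimators for Box–Jenkins models under band-limited excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequentially decoupling (SD) estimator of Box–Jenkins models was proposed because weighted null-space fitting (WNSF) loses accuracy under low-pass excitation. Yet the theory of both methods requires excitation at every frequency. This paper asks what happens when a stop band is not excited at all. We assume known model orders, Gaussian white noise, $n$ steady-state samples, and an unregularized ARX fit of order $m\to\infty$ with $m^3/n\to0$.

In open loop, SD is consistent under persistent excitation of a finite order. In contrast, WNSF is inconsistent under an ideal low-pass Gaussian input once $m$ exceeds an explicit multiple of $\log n$.

In closed loop, with an ideal low-pass Gaussian reference of bandwidth $\beta$ and a nondegenerate controller, SD has a sharp threshold. It is governed by an explicit number $\kappa$ that depends on $\beta$, the predictor poles and the closed-loop poles. If $\kappa<1$, SD is consistent exactly when $\cot^{2m}(\beta/4)=o(n\sqrt m)$. If $\kappa>1$ and the dominant predictor poles are generic, SD is inconsistent however $m$ grows, apart from a set of exceptional orders in one pole configuration. A change in its two regression steps restores consistency for every bandwidth.

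## 1 Introduction

Identification experiments are seldom allowed to excite all frequencies. Actuators have limited bandwidth, and test signals are often low-pass noise or sums of sinusoids. For a parametric model this is no obstacle in principle. The prediction error method (PEM) identifies a Box–Jenkins (BJ) model from finitely many spectral lines [1, 2], although it requires a nonconvex optimization.

Model reduction methods avoid that optimization. They fit a high-order ARX model by least squares (LS) and then extract the BJ parameters from it. Examples are the Steiglitz–McBride variants [3, 4] and WNSF [5]. Their analysis rests on [6], where the excitation spectrum is bounded away from zero. The recent analysis [7] weakens the noise assumptions but still requires excitation at all frequencies.

Mu [8] observed in simulations that WNSF deteriorates under low-pass inputs, and conjectured that its weight matrix is responsible. As an alternative he proposed the SD estimator, followed by a Gauss–Newton (GN) step, for both open- and closed-loop data. His theorems also assume a spectrum bounded away from zero, and under that assumption SD with a GN step is asymptotically equivalent to WNSF. They therefore do not tell us whether SD can dispense with the frequencies that a low-pass signal leaves out.

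We answer this question for steady-state data with Gaussian noise and ARX orders satisfying $m\to\infty$, $m^3/n\to0$.

- **In open loop it can.** SD is consistent under excitation of a finite order, and one GN step is efficient for a wide range of $m$ (Theorem 1). Under an ideal low-pass input, WNSF is inconsistent when $m$ exceeds an explicit multiple of $\log n$ (Theorem 2). The breakdown begins in its unweighted step, whose estimated poles all converge to $-1$.
- **In closed loop it can only below a threshold.** For an ideal low-pass reference and a nondegenerate controller, we locate the threshold and, below it, determine all ARX orders that give consistency (Theorem 3). Above it, for generic systems, the truncation bias grows exponentially with $m$, except possibly along certain orders in one pole configuration. In the closed-loop example of [8], SD is inconsistent even if the reference covers 90% of the frequency axis.
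- **The closed-loop failure can be repaired** by regressing on ARX residuals (Proposition 1).

The mechanism is polynomial extrapolation from an arc. Exponential predictability of band-limited processes goes back to Rosenblatt [9], and the balance between truncation and noise in LS extrapolation is studied in [10]. We also use the representation of Szegő polynomials in [11], of which we rederive the part needed. The new element is the coupling, through the closed-loop poles, between a prediction problem on the circle and an extrapolation problem on the arc, and its effect on the estimators.

Section 2 describes the setting. Section 3 analyzes the ARX fit, and Section 4 states the main results. Section 5 evaluates the threshold in examples, and Section 6 concludes. The proofs are in the appendices.

**Notation.** The forward shift $q$ also serves as a complex variable. For $S=\sum_j s_jq^{-j}$, the coefficient norms are $\|S\|_1$ and $\|S\|_2$, and $[S]_m$ retains the lags up to $m$. For signals, $\langle x,x'\rangle_n$ is the average of $x(t)x'(t)$ over the regression window at hand, and $\|x\|_n^2=\langle x,x\rangle_n$. A stationary signal has spectral density $\Phi_x$ and norm $\|x\|^2=\mathbb Ex(t)^2$. When $x$ is the output of an estimated filter, these are computed with the filter held fixed. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$ and $m$. The letter $c$ is a positive constant of this kind, and $m^{O(1)}$ is a fixed power of $m$. Consistency means convergence in probability.

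## 2 Problem formulation

Consider the BJ system
$$y(t)=G^o(q)u(t)+H^o(q)e(t),\qquad G^o=B^o/F^o,\quad H^o=C^o/D^o. \tag{1}$$
The polynomials in $q^{-1}$ have degrees $p_b,p_f\ge1$ and $p_c,p_d\ge0$. The constant term is zero for $B^o$ and one for the others. Their remaining coefficients form $\theta^o$.

Put $V^o=1/H^o$ and $W^o=G^o/H^o$, so that $V^oy-W^ou=e$. Let $\rho$ be the largest modulus of a root of $F^oC^o$. Set
$$d_m=\|V^o-[V^o]_m\|_1+\|W^o-[W^o]_m\|_1\le m^{O(1)}\rho^m,\qquad \delta_n=\sqrt{m/n}+d_m .$$

### 2.1 Assumptions

Assumptions 1–3 are in force throughout.

**Assumption 1 (True model and noise).** The degrees are known and exact. The polynomials $C^o,D^o,F^o$ are stable, and the pairs $(B^o,F^o)$ and $(C^o,D^o)$ are coprime. The noise is iid $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

**Assumption 2 (Loop).** The input is $u=-Ky+r$, where $r$ is independent of $e$. The controller is $K=X/Y$, with coprime polynomials in $q^{-1}$, and $Y$ has constant term one and no root on the unit circle. The polynomial $A=F^oY+B^oX$ is stable. Open loop means $X=0$, $Y=1$. The loop is in steady state and is recorded for $-m<t\le n$.

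**Assumption 3 (ARX order).** The order $m=m(n)$ is deterministic, $m\to\infty$, and $m^3/n\to0$.

We consider two classes of references. The second is contained in the first.

**Assumption 4 (Finite-order excitation).** We have $\sup_t\mathbb Er(t)^4<\infty$. For each $j$, $\langle r,q^{-j}r\rangle_n\to\int e^{ij\omega}d\mu(\omega)$ in probability. The support of $\mu$ contains at least $p_b+p_f$ points of the unit circle.

**Assumption 5 (Ideal low-pass excitation).** The reference is a zero-mean stationary Gaussian process. For some $0<\beta<\pi$, its spectral density satisfies $\Phi_r\asymp1$ for $|\omega|\le\beta$ and vanishes elsewhere.

### 2.2 Estimators

Let $(\hat V,\hat W)$ be any minimizer of $\|Vy-Wu\|_n$ over $1\le t\le n$. Here $V$ and $W$ have degree at most $m$ and constant terms one and zero. Put $\hat e=\hat Vy-\hat Wu$.

The two remaining regressions of the **SD estimator** $\hat\theta^{\rm sd}$ of [8] can be written as
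$$(\hat F,\hat B)=\arg\min\|\hat e+F\hat Wu-B\hat Vu\|_n, \tag{2}$$
$$(\hat C,\hat D)=\arg\min\|\hat e+C\hat Wu-D(\hat B/\hat F)u\|_n. \tag{3}$$
These regressions omit the first few samples, at which a lagged signal would fall outside the ARX window. Recursive filters start from zero.

The second step of **WNSF** [5] computes the minimizer $(F_1,B_1,C_1,D_1)$ of
$$\|[C\hat V-D]_m\|_2^2+\|[F\hat W-B\hat V]_m\|_2^2. \tag{4}$$
Its third step is equations (29)–(30) of [5]. In polynomial form, it computes the minimizer $\hat\theta^{\rm w}$ of $\|a_\theta y-b_\theta u\|_n$, where
$$a_\theta=\Big[\frac{C\hat V-D}{C_1}\Big]_m,\qquad b_\theta=\Big[\frac{\Xi_\theta}{F_1}\Big]_m,\qquad \Xi_\theta=F\hat W-B\hat V+B_1a_\theta. \tag{5}$$
We study both algorithms without regularizing the ARX fit.

We call an estimator *efficient* if $\sqrt n(\hat\theta-\theta^o)\to\mathcal N(0,\sigma^2\mathcal I^{-1})$. Here $\mathcal I$ is the limiting covariance matrix of the predictor gradient at $\theta^o$. This is the limit law of the PEM.

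### 2.3 The threshold constant

Let $\mathcal E=\{e^{i\omega}:|\omega|\le\beta\}$, and write $\|P\|_{\mathcal E}^2=\frac1{2\pi}\int_{-\beta}^{\beta}|P(e^{i\omega})|^2d\omega$. Define
$$\Psi(q)=\frac{q-1\pm\sqrt{q^2-2q\cos\beta+1}}{2\sin(\beta/2)},\qquad \gamma=|\Psi(-1)|=\cot\frac\beta4,$$
with the sign that gives the larger modulus. Then $\log|\Psi|$ is the Green function of the complement of $\mathcal E$ with pole at infinity.

Let $p=\max(p_b,p_f)$, and let $k$ be the larger of the degrees of $X$ and $Y$. Sans-serif letters denote polynomials in positive powers of $q$:
$$\mathsf F=q^pF^o,\quad \mathsf B=q^pB^o,\quad \mathsf X=q^kX,\quad \mathsf Y=q^kY,\quad \mathsf A=q^{p+k}A.$$
The *closed-loop poles* $\lambda$ are the $p+k$ roots of $\mathsf A$, including any at the origin. Put
$$\tau=\frac{\rho}{\min_\lambda|\Psi(\lambda)|},\qquad \kappa=\gamma\tau=\frac{\rho\cot(\beta/4)}{\min_\lambda|\Psi(\lambda)|},\qquad \Lambda_n=\frac{\gamma^m}{m^{1/4}\sqrt n}. \tag{6}$$
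A pole attaining the minimum is called *critical*. Lemma B1 shows that $\tau<\rho<\kappa$.

The closed-loop results use the following two conditions.

**Assumption 6 (Nondegenerate controller).** The polynomials $\mathsf F$ and $\mathsf X$ have no common root, and $K(-1)\ne0$.

**Assumption 7 (Generic dominant poles).** The roots of $F^oC^o$ of modulus $\rho$ are either one simple real root $\xi$ or one simple pair $\xi,\bar\xi$. They are not roots of $AD^o$.

## 3 High-order ARX estimates without full-band excitation

Put $h=F^oC^o/(AD^o)$, $e_1=he$ and $r_1=(Y/A)r$. Then $y=B^or_1+Ye_1$ and $u=F^or_1-Xe_1$. Hence, for any $V$ and $W$,
$$Vy-Wu=Qe_1-Pr_1,\qquad P=F^oW-B^oV,\quad Q=YV+XW. \tag{7}$$
Conversely,
$$V=(F^oQ-XP)/A,\qquad W=(B^oQ+YP)/A. \tag{8}$$
The true filters correspond to $P=0$ and $Q=1/h$. For ARX polynomials of order $m$, write $\mathsf P=q^{m+p}P$ and $\mathsf Q=q^{m+k}Q$. Hats refer to the LS fit.

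Equation (7) shows that the noise determines $Q$ at every frequency, whereas $P$ is observed only where the reference has power.

### 3.1 Consistency of the fitted values

**Lemma 1.** Under Assumption 4, $\|\hat e-e\|_n=O_p(\delta_n)$ and $\|\hat Q-1/h\|_2=O_p(\delta_n)$.

### 3.2 Growth of the coefficients

Under Assumption 5, let $(\bar V,\bar W)$ minimize $\|Vy-Wu\|$ over ARX models of order $m$. Define $\bar P$, $\bar Q$ and $\bar e$ accordingly. Comparison with the truncated true filters gives
$$\|\bar P\|_{\mathcal E}\lesssim\|\bar e-e\|\lesssim d_m. \tag{9}$$
Fix a closed disc $\mathcal U$ centered at $-1$ whose double misses $\mathcal E$, the origin and the roots of $F^o$.

**Lemma 2 (Random error).** Under Assumption 5, the following hold.

1. $\|\hat e-\bar e\|+\|\hat P-\bar P\|_{\mathcal E}=O_p(\sqrt{m/n})$.
2. $\max_{\mathcal U}|(\hat{\mathsf P}-\bar{\mathsf P})/\Psi^m|=O_p(n^{-1/2})$, and $\|\hat P-\bar P\|_2=O_p(\Lambda_n)$.
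3. $1/|\hat P(-1)|=O_p(\sqrt n\,\gamma^{-m})$.
4. Suppose that $\|\bar P\|_{\mathcal E}=O(n^{-1/2})$. For each $\epsilon>0$ there is $c>0$ such that, with probability at least $1-\epsilon$ for large $n$,
$$c\le\sqrt n\,|\hat{\mathsf P}(q)/\Psi(q)^m|\le1/c\qquad\text{for }|q+1|\le c.$$
In particular, $\Lambda_n=O_p(\|\hat P\|_2)$.

**Lemma 3 (Truncation bias).** Under Assumptions 5 and 6,
$$\|\bar P\|_{\mathcal E}\le m^{O(1)}\tau^m,\qquad \|\bar P\|_2\le m^{O(1)}\kappa^m .$$
If Assumption 7 also holds, then $\|\bar P\|_2^{1/m}\to\kappa$ along a set $\mathcal M$ of orders with the following properties.

- The set $\mathcal M$ contains all large integers, unless $\xi$ is nonreal and every critical pole is real.
- In that remaining case, $\mathcal M$ contains at least one of any two large consecutive integers. It has density one if $\arg\xi/\pi$ is irrational.

Both lemmas apply to subsequences of $n$ as well.

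## 4 Consistency and inconsistency under band-limited excitation

### 4.1 Open-loop data

**Theorem 1.** Let $K=0$ and let Assumption 4 hold. Suppose that $|G^o|^2d\mu$ has at least $p_c+p_d$ support points. Then
$$\hat\theta^{\rm sd}-\theta^o=O_p\big(m/\sqrt n+\sqrt m\,d_m\big).$$
If, in addition, $m^4/n\to0$ and $\liminf m/\log n>1/(4\log(1/\rho))$, then one GN step from $\hat\theta^{\rm sd}$ is efficient.

Proof. See Appendix A.

The theorem covers multisines, for which the ARX estimate is not even unique. If $p_c+p_d\le p_b+p_f$ and $B^o$ has no root on the unit circle, it needs only Assumption 4. With fewer than $p_b+p_f$ support points, the open-loop information matrix is singular [2].

**Theorem 2.** Let $K=0$ and let Assumption 5 hold. Suppose that
$$\sqrt n\,d_m\to0,\qquad \liminf\frac m{\log n}>\frac1{2\log\gamma}. \tag{10}$$
Then the second-step WNSF estimate $F_1$ converges in probability to $(1+q^{-1})^{p_f}$. The final estimate satisfies
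$$\hat F^{\rm w}(-1)=O_p(m^{-1/2})\,(1+\|\hat\theta^{\rm w}\|).$$
Since $F^o(-1)\ne0$, WNSF is inconsistent.

Proof. See Appendix A.

The first condition in (10) is the truncation condition (32) of [5]. Both conditions hold whenever $m/\log n\to\infty$. If $\rho\gamma>1$ and $V^o$ or $W^o$ has a pole of modulus $\rho$, then $d_m\gtrsim\rho^m$, and the first condition implies the second.

### 4.2 Closed-loop data

In open loop, (2) applies $\hat W$ only to a signal that has no power where $\hat W$ is unreliable. In closed loop, the controller feeds the disturbance into $u$ at those very frequencies.

**Theorem 3.** Let Assumptions 5 and 6 hold.

1. If $\kappa<1$, then SD is consistent if and only if
$$\Lambda_n\to0,\qquad\text{that is,}\qquad \cot^{2m}(\beta/4)=o(n\sqrt m).$$
In that case $\hat\theta^{\rm sd}-\theta^o=O_p(\Lambda_n+m^{O(1)}\kappa^m)$.
2. If $\kappa>1$ and Assumption 7 holds, then SD is inconsistent for every sequence of orders taken from the set $\mathcal M$ of Lemma 3.
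3. In the situation of part 2, and also when $\kappa<1$ and $\Lambda_n\to\infty$,
$$\hat F(-1)+K(-1)\hat B(-1)=o_p(1)\,\big(1+\|\hat F\|_2+\|\hat B\|_2\big).$$

Proof. See Appendix A.

Part 3 says that the estimated plant, in feedback with the actual controller, is driven toward a closed-loop pole at the Nyquist frequency. Part 2 holds however slowly $m$ grows, because the divergence is already present in the population ARX model.

**Remark 1.** If $\kappa<1$, the order $m=\lceil\log n/(2\log(1/\tau))\rceil$ gives the error bound $O_p(n^{-\alpha+o(1)})$, with $\alpha=\log\kappa/(2\log\tau)$. By Lemma B4, one GN step is then efficient if $\kappa\gamma<1$. We do not claim that this rate is sharp.

**Remark 2.** The inconsistency proofs use $\Phi_r$ only through its boundedness and Lemma B2. By Lemma B1, that lemma remains valid if $\Phi_r$ depends on $n$ and is $O(\gamma^{-2m})$ in the stop band. The inconsistency statements therefore hold in that case too. For a fixed spectrum bounded away from zero, the theory of [5, 8] applies instead.

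### 4.3 A residual-based modification

By Lemma 1, the ARX residual is reliable under any excitation satisfying Assumption 4. Replace (2) and (3) by
$$\min_{F,B,L}\|Fy-Bu-L\hat e\|_n,\qquad \min_{C,D}\|D\hat v-C\hat e\|_n, \tag{11}$$
over $m<t\le n$. Here $L$ is any polynomial of degree at most $m$, and $\hat v=y-(\hat B/\hat F)u$. Neither $r$ nor $K$ is used. Regression on estimated innovations is due to Durbin and to Hannan and Rissanen [12], and was used for closed-loop data in [13].

**Proposition 1.** Let Assumption 4 hold, in open or closed loop. Let $\bar\rho<1$ exceed the moduli of all roots of $F^oC^oD^o$. The estimator (11) has error $O_p(\sqrt{m/n}+\bar\rho^{\,m})$. One GN step from it is efficient if $\liminf m/\log n>1/(4\log(1/\bar\rho))$.

Proof. See Appendix A.

## 5 Numerical illustrations

We evaluate (6) for the example in Section 5.1 of [8]:
$$G^o=\frac{q^{-1}+0.1q^{-2}}{1-0.5q^{-1}+0.75q^{-2}},\qquad H^o=\frac{1+0.7q^{-1}}{1-0.9q^{-1}},\qquad K=1.$$
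The white reference used there is replaced by an ideal low-pass one. Here $\rho=\sqrt{0.75}$ and $\lambda=-0.25\pm0.8874i$. Assumptions 6 and 7 hold, and $\mathcal M$ contains all large integers. The entries below are evaluations of formulas, not Monte Carlo results.

| $\beta/\pi$ | $\gamma$ | $\lvert\Psi(\lambda)\rvert$ | $\kappa$ | SD in closed loop |
|---|---|---|---|---|
| 0.25 | 5.027 | 3.761 | 1.158 | inconsistent for all order sequences |
| 0.50 | 2.414 | 1.593 | 1.313 | inconsistent for all order sequences |
| 0.90 | 1.171 | 1.001 | 1.013 | inconsistent for all order sequences |
| 0.95 | 1.082 | 1.000 | 0.937 | consistent if and only if $\Lambda_n\to0$ |

In open loop, SD is consistent in all four rows. In the first three rows $\rho\gamma>1$, so WNSF is inconsistent for every order sequence with $\sqrt n\,d_m\to0$.

For a deadbeat loop, all closed-loop poles are at the origin and $|\Psi(0)|=1/\sin(\beta/2)$. Hence
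$$\kappa=\rho\,\big(1+\cos(\beta/2)\big).$$
In such a loop, every bandwidth lies below the threshold if $\rho\le1/2$.

## 6 Conclusions

Under ideal low-pass excitation in open loop, the advantage of SD over WNSF is the difference between consistency and inconsistency, for the orders in (10). In closed loop, SD depends on extrapolating the ARX fit into the stop band. The constant $\kappa$ decides whether this is possible, and (11) removes the need for it.

We have not settled the boundary case $\kappa=1$, the orders outside $\mathcal M$, or the exact convergence rate below the threshold. Regularized ARX fits and records containing a start-up transient are also outside our analysis.

## Appendix A: Proofs of main results

### A.1 Proof of Theorem 1

In open loop, $\hat Q=\hat V$ and $1/h=V^o$. For $x=u$ or $x=y$, Lemma 1 and the Cauchy–Schwarz inequality give
$$\|(\hat V-V^o)x\|_n\le\|\hat V-[V^o]_m\|_2\Big(\sum_{j=1}^m\|q^{-j}x\|_n^2\Big)^{1/2}+O_p(d_m)=O_p(\sqrt m\,\delta_n).$$
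Moreover, $(\hat W-W^o)u=(\hat V-V^o)y-(\hat e-e)$, so this signal obeys the same bound. Lemma B3 gives the rate. Under the additional conditions the rate is $o(n^{-1/4})$, and Lemma B4 applies. ∎

### A.2 Proof of Theorem 2

Put $M=\gamma^m/\sqrt n$. By (10), $M\ge e^{cm}$. By (9) and (10), Lemma 2(4) applies. We work on an event of probability arbitrarily close to one on which all the $O_p$ bounds hold with fixed constants.

*Step 1: the shape of $\hat W$.* We have $\hat W=G^o\hat V+\hat P/F^o$. Lemma 1 gives $\|\hat V-V^o\|_2\lesssim1/m$ and $\|\hat V\|_1\lesssim1$. Also $\|\hat P\|_{\mathcal E}\lesssim\sqrt{m/n}$, so $\|\hat W\|_{\mathcal E}\lesssim1$.

Use Lemma 2(4) near $-1$ and Lemma B1 elsewhere. This gives
$$|\hat W(e^{i\omega})|\lesssim Me^{-cm(\omega-\pi)^2},\qquad 0\le\omega\le2\pi. \tag{A.1}$$
For fixed $\eta>0$, let $\mathcal R_\eta$ be the rectangle $|\operatorname{Re}q+1|\le\eta/m$, $|\operatorname{Im}q|\le\eta/\sqrt m$. Near $-1$, the functions $\log|q|$ and $\log|\Psi(q)|$ are smooth and even in $\operatorname{Im}q$. Hence $|q|^m\asymp1$ and $|\Psi(q)|^m\asymp\gamma^m$ on $\mathcal R_\eta$, and
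$$|\hat W|\asymp M\quad\text{on }\mathcal R_\eta. \tag{A.2}$$
Finally, fix $1<R<1/\rho$. Parts 1 and 3 of Lemma B1 give
$$\max_{|q|=R}|\hat W(q)|+\max_{|q|=1/R}|q^m\hat W(q)|\lesssim Me^{-cm}. \tag{A.3}$$

*Step 2: the unweighted estimate.* Let $\Gamma$ be a complex polynomial in $q^{-1}$ of degree at most $p_f$. Expand it as $\Gamma=\sum_j\alpha_j\big(\sqrt m(1+q^{-1})\big)^j$. Substitute $\omega=\pi+x/\sqrt m$, and use (A.1), (A.2) and the equivalence of norms on polynomials of bounded degree. This gives
$$\|\Gamma\hat W\|_2^2\asymp M^2m^{-1/2}\|\alpha\|^2,\qquad \|(1+q^{-1})\Gamma\hat W\|_2^2\lesssim m^{-1}\|\Gamma\hat W\|_2^2. \tag{A.4}$$
In particular, $M\|\Gamma\|_2\le m^{O(1)}\|\Gamma\hat W\|_2$.

By (A.3) and Cauchy's estimate, the last $p_f$ coefficients of $\hat W$ are $O(Me^{-cm})$. Thus truncating $\Gamma\hat W$ at lag $m$ causes an exponentially small relative error. For $1\le j\le p_b$, the inner product of the coefficient sequences of $\Gamma\hat W$ and $q^{-j}V^o$ is
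$$\frac1{2\pi i}\oint\Gamma(q)\hat W(q)\,q^{j-1}V^o(1/q)\,dq=O(Me^{-cm}\|\Gamma\|_2),$$
as is seen by moving the contour to $|q|=R$.

Let $\Pi$ project onto the span of $[q^{-j}\hat V]_m$, $1\le j\le p_b$. The Gram matrix of these vectors is bounded above and below, and each is within $O(1/m)$ of $q^{-j}V^o$. Therefore
$$\|\Pi[\Gamma\hat W]_m\|_2\lesssim m^{-1}\|\Gamma\hat W\|_2. \tag{A.5}$$

Eliminating $B$ from (4) shows that $F_1$ minimizes $\|(I-\Pi)[F\hat W]_m\|_2$. We now adapt Fejér's argument on the zeros of orthogonal polynomials. Let $\zeta$ be a root of $q^{p_f}F_1$, and write $F_1=(1-\zeta q^{-1})\Gamma$. The normal equation in the direction $q^{-1}\Gamma$, together with (A.5), gives
$$\zeta=\frac{\int e^{i\omega}|\Gamma\hat W|^2d\omega}{\int|\Gamma\hat W|^2d\omega}+O(m^{-2}).$$
Since $|1+e^{i\omega}|^2=2+2\cos\omega$, (A.4) places every such root in $\mathcal R_\eta$ for a fixed $\eta$. Thus $F_1\to(1+q^{-1})^{p_f}$. By (A.1) and (A.5), $\|B_1\|_2\lesssim M/m$.

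The first term of (4) involves only $\hat V$, which is consistent. Coprimeness therefore gives $C_1\to C^o$. Consequently $\|a_\theta\|_1\lesssim1+\|\theta\|$.

*Step 3: a model with small weighted cost.* By Lemma B2, uniformly in $\theta$,
$$\|a_\theta y-b_\theta u\|_n\asymp\|a_\theta\|_2+\|b_\theta\|_{\mathcal E}.$$
Consider $\theta'$ with $C=C^o$, $D=D^o$, $B=0$ and $F=F_1+q^{-p_f}\mathsf g(q)$. Here $\mathsf g$ has degree less than $p_f$ and interpolates $-q^{p_f}B_1a_{\theta'}/\hat W$ at the roots of $F_1$, with multiplicities. This definition is not circular, since $a_{\theta'}$ depends only on $C$ and $D$.

By (A.2), the interpolated function is analytic and bounded on $\mathcal R_{2\eta}$. Cauchy's estimates bound its divided differences on the convex set $\mathcal R_\eta$. Hence the coefficients of $\mathsf g$ are at most $m^{O(1)}$.

By construction, $F_1$ divides $\Xi_{\theta'}$, and $\|\Xi_{\theta'}\|_{\mathcal E}\lesssim m^{O(1)}+M/m$. The quotient has at most $p-p_f$ terms beyond lag $m$. Division from the highest lag shows that these depend only on the coefficients of $\Xi_{\theta'}$ beyond lag $m+p_f$. Those coefficients come from $B_1a_{\theta'}$, so the extra terms are $O(M/m)$. Since $|F_1|\asymp1$ on $\mathcal E$, the cost of $\theta'$ is $O(M/m)$.

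*Step 4: the weighted estimate.* Now let $\theta=\hat\theta^{\rm w}$ and $\Theta=1+\|\theta\|$. Step 3 gives $\|b_\theta\|_{\mathcal E}\lesssim M/m$. Also $\|\Xi_\theta\|_{\mathcal E}\lesssim\Theta M/m$.

The polynomial $\Xi_\theta-F_1b_\theta$ contains only the lags $m+1,\dots,m+p$. By equivalence of norms in dimension $p$, its coefficients are $O(\Theta M/m)$. Evaluation at a root $\zeta\in\mathcal R_\eta$ of $F_1$ gives $|\Xi_\theta(\zeta)|\lesssim\Theta M/m$.

The last two terms of $\Xi_\theta$ in (5) obey the same bound at $\zeta$. Hence (A.2) gives $|\hat F^{\rm w}(\zeta)|\lesssim\Theta/m$. Since $|\zeta+1|\lesssim m^{-1/2}$, the result follows. ∎

### A.3 Proof of Theorem 3

*Step 1: sufficiency.* Suppose that $\kappa<1$ and $\Lambda_n\to0$. Put $\zeta_n=\Lambda_n+m^{O(1)}\kappa^m$, which dominates $\delta_n$. Lemmas 2 and 3 give $\|\hat P\|_2=O_p(\zeta_n)$. By (8) and Lemma 1,
$$\|\hat V-V^o\|_2+\|\hat W-W^o\|_2=O_p(\zeta_n).$$
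Apply Lemma B2 to $(\hat V-[V^o]_m)u$ and $(\hat W-[W^o]_m)u$. The tails contribute $O_p(d_m)$. This verifies the hypothesis of Lemma B3 and proves consistency with the stated rate.

*Step 2: concentration at the Nyquist frequency.* It remains to treat two cases.

- (a) $\kappa<1$ and, along a subsequence, $\Lambda_n\ge c$.
- (b) $\kappa>1$, Assumption 7 holds, and $m\in\mathcal M$.

In case (a), $m^{O(1)}\tau^m=o(n^{-1/2})$. Lemmas 3 and 2(4) then give $\Lambda_n=O_p(\|\hat P\|_2)$.

In case (b), use $|\hat P(-1)|\le\sqrt{m+p}\,\|\hat P\|_2$. Lemma 2(3) gives $\gamma^mn^{-1/2}=O_p(\sqrt m\|\hat P\|_2)$. Lemmas 2(2) and 3 then give
$$\kappa^me^{o(m)}=\|\bar P\|_2\le\|\hat P\|_2+O_p(\Lambda_n)=O_p(\sqrt m\|\hat P\|_2).$$

In both cases, therefore, $1/\|\hat P\|_2=O_p(1)$ and
$$\gamma^m(\tau^m+n^{-1/2})\le e^{o(m)}O_p(\|\hat P\|_2). \tag{A.6}$$
Under the hypotheses of part 3, $\|\hat P\|_2\to\infty$ in probability.

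On the unit circle outside any fixed arc around $-1$, we have $|\Psi|\le\gamma_1<\gamma$. There Lemmas B1, 2(1) and 3 give
$$\max|\hat P|=O_p\big(m^{O(1)}\gamma_1^m(\tau^m+n^{-1/2})\big)=o_p(\|\hat P\|_2).$$
The spectrum $\Phi_u$ is bounded. It is also bounded below near $-1$, because $X(-1)\ne0$. Put $\Delta_n=\|(\hat P/A)u\|$. With probability tending to one, $\Delta_n\asymp\|\hat P\|_2$. The normalized spectrum of $(\hat P/A)u$ converges weakly in probability to the unit mass at $-1$. Furthermore,
$$\int|\hat P|\,d\omega=o_p(\Delta_n). \tag{A.7}$$

*Step 3: the SD criterion.* In this step $\theta$ collects only the coefficients of $F$ and $B$. Put $A_\theta=FY+BX$. By (8),
$$Z_\theta:=(F\hat W-B\hat V)u=A_\theta\frac{\hat P}Au+(FB^o-BF^o)\frac{\hat Q}Au=:Z_\theta'+Z_\theta''.$$
The signal $Z_\theta$ is orthogonal to $e(t)$, and $\|\hat e-e\|=o_p(1)$ by (9) and Lemma 2(1). By Lemma B2, the squared criterion $J$ in (2) satisfies, uniformly in $\theta$,
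$$J(\theta)=(1+o_p(1))\,(\sigma^2+\|Z_\theta\|^2). \tag{A.8}$$

Lemma 1 gives $\|\hat Q-1/h\|_1=o_p(1)$. Together with Step 2, this yields, with probability tending to one,
$$\|Z_\theta'\|=\Delta_n\big(|A_\theta(-1)|+o_p(1)(1+\|\theta\|)\big),\qquad \|Z_\theta''\|\lesssim\|\theta-\theta^o\|. \tag{A.9}$$
By (A.7), the inner product of $Z'_\theta$ and $Z''_\theta$ is $o_p(\Delta_n)$ for bounded $\theta$. This is also $o_p(\Delta_n^2)$, since $1/\Delta_n=O_p(1)$. As $A(-1)\ne0$, we obtain, uniformly on a small ball about $\theta^o$,
$$J(\theta)=(1+o_p(1))\big(\sigma^2+\Delta_n^2A_\theta(-1)^2+\|Z_\theta''\|^2\big). \tag{A.10}$$

Choose $\ell>0$ such that $\Delta_n\ge\ell$ with probability at least $3/4$ for large $n$. Since $X(-1)\ne0$, changing the first coefficient of $B^o$ by a small amount $t$, in the appropriate direction, lowers $A_\theta(-1)^2$ by at least $ct$. It raises $\|Z''_\theta\|^2$ by only $O(t^2)$. For a small fixed $t$, the bracket in (A.10) thus falls below its value at $\theta^o$ by a fixed factor, uniformly in $\Delta_n\ge\ell$.

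On a sufficiently small fixed ball about $\theta^o$, the bracket is at least its value at $\theta^o$ times a factor as close to one as we wish. The minimizer therefore lies outside that ball with probability at least $3/4-o(1)$. This proves the necessity in part 1 and proves part 2.

For part 3, choose a fixed $\theta'$ with $A_{\theta'}(-1)=0$. Since $\Delta_n\to\infty$ in probability, (A.9) gives $\|Z_{\theta'}\|=o_p(\Delta_n)$. By (A.8), the minimizer also satisfies $\|Z_{\hat\theta}\|=o_p(\Delta_n)$. A second use of (A.9) gives $A_{\hat\theta}(-1)=o_p(1)(1+\|\hat\theta\|)$. Divide by $Y(-1)$. ∎

### A.4 Proof of Proposition 1

First replace $\hat e$ by $e$ in the first regression of (11). A linear combination of its regressors has the form
$$F'y-B'u-Le=(F'B^o-B'F^o)r_1+\big((F'Y+B'X)h-L\big)e,$$
where $F'$ and $B'$ have zero constant terms. As in the proof of Lemma B3, the limiting mean square of the first term is at least $c(\|F'\|_2^2+\|B'\|_2^2)$. The second term then controls $\|L\|_2$. Hence the limiting Gram matrix is bounded below, uniformly in $m$.

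The sample Gram matrix differs from it by $o_p(1)$ in norm. Indeed, the block of fixed size converges, and each of the other $O(m^2)$ entries has mean square error $O(1/n)$. For products with filtered references, this last bound follows by conditioning on $r$.

Restoring $\hat e$ changes the normalized regressor matrix by $O_p(\sqrt m\,\delta_n)=o_p(1)$. At $(F^o,B^o,[F^oH^o]_m)$, the residual has norm $O_p(\delta_n+\bar\rho^{\,m})$. The LS error is therefore of the same order.

In the second regression, $\hat v$ and $\hat e$ are within that distance of $H^oe$ and $e$. The lags of these ideal signals have a positive definite Gram matrix, because $C^o$ and $D^o$ are coprime. Their residual at the true parameters is zero. This proves the rate, and Lemma B4 gives efficiency. ∎

## Appendix B: Proofs of auxiliary lemmas

### B.1 Polynomials on an arc

**Lemma B1.** Let $N\ge1$.

1. Every complex polynomial $\mathsf P$ of degree at most $N$ satisfies $|\mathsf P(q)|\lesssim N|\Psi(q)|^N\|\mathsf P\|_{\mathcal E}$ for all $q$. On compact sets disjoint from $\mathcal E$, the factor $N$ can be omitted.
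2. There is a real polynomial $T_N$ of degree $N$ with $|T_N-\Psi^N|\le1$ everywhere.
3. We have $|\Psi(q)|=|q|\,|\Psi(1/\bar q)|$, and $1<|\Psi|<\gamma$ in the open unit disc. Moreover, $\log(\gamma/|\Psi(e^{i\omega})|)\asymp(\omega-\pi)^2$ on $[0,2\pi]$.

*Proof.* Put $s=\sin(\beta/2)$. The two values in the definition of $\Psi$ are the roots $w$ of
$$sw^2-(q-1)w-sq=0,\qquad\text{equivalently,}\qquad q=\frac{w(sw+1)}{w+s}.$$
This map takes $|w|=1$ onto $\mathcal E$. On $\mathcal E$ both roots have modulus one. Off $\mathcal E$, exactly one root lies outside the unit circle, as is seen at $q=0$ and then by continuity. So $\Psi$ maps the complement of $\mathcal E$ conformally onto $|w|>1$. The sum of the $N$th powers of the two roots is the polynomial required in part 2.

Replacing $(q,w)$ by $(1/q,-w/q)$ preserves the quadratic, which gives the symmetry in part 3. For $q=e^{i\omega}$, put $w=ie^{i\omega/2}v$. The quadratic becomes
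$$v+v^{-1}=2\sin(\omega/2)/s. \tag{B.1}$$
Thus $\log|\Psi(e^{i\omega})|=\operatorname{arccosh}(\sin(\omega/2)/s)$ in the stop band. This function has a unique, nondegenerate maximum at $\omega=\pi$. The maximum principle completes part 3.

For part 1 we use Pommerenke's inequality [14]. On a connected compact set of positive capacity, $\max|\mathsf P'|\lesssim N^2\max|\mathsf P|$. Hence $|\mathsf P|$ exceeds half its maximum on a subarc of length $c/N^2$, and so $\max_{\mathcal E}|\mathsf P|\lesssim N\|\mathsf P\|_{\mathcal E}$. The maximum principle for $\mathsf P/\Psi^N$ gives the first bound, which is the Bernstein–Walsh inequality.

For the second bound, $|\mathsf P(q(w))/w^N|^{1/2}$ is subharmonic in $|w|>1$, including infinity. Away from the circle it is bounded by a constant times its boundary mean. By (B.1), the image on $\mathcal E$ of arc length on $|w|=1$ has density $O((\beta^2-\omega^2)^{-1/2})$. This density belongs to $L^{4/3}$. Hölder's inequality bounds the mean by a constant times $\|\mathsf P\|_{\mathcal E}^{1/2}$. ∎

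### B.2 Sample covariances

Let $\mathcal S$ be the space of signals $Qe_1-Pr_1$, where $P$ and $Q$ have degree at most $m+2p+k$.

**Lemma B2.** Under Assumption 5, we have $\|Qe_1-Pr_1\|^2\asymp\|Q\|_2^2+\|P\|_{\mathcal E}^2$ on $\mathcal S$. For any orthonormal family $x_j$ in $\mathcal S$ and any stable filtering $x$ of $(r,e)$,
$$\sum_j\operatorname{Var}\langle x_j,x\rangle_n\lesssim m^2\|x\|^2/n. \tag{B.2}$$
Consequently, $\|x\|_n=(1+o_p(1))\|x\|$ uniformly on $\mathcal S$.

*Proof.* The norm equivalence follows from independence and the bounds on $\Phi_r$, $h$ and $Y/A$.

Write $x_j=Q_je_1-P_jr_1$. At each point,
$$\sum_j|P_j|^2=\max_{\|a\|=1}\Big|\sum_ja_jP_j\Big|^2.$$
By Lemma B1, this is $O(m^2)$ on $\mathcal E$. Similarly, $\sum_j|Q_j|^2\lesssim m$ on the unit circle. Hence $\sum_j\Phi_{x_j}\lesssim m^2$.

Let $\mathcal F$ be the Fejér kernel of the window, normalized to have mean one. The Gaussian fourth-moment formula and the bound $|\Phi_{x_jx}|^2\le\Phi_{x_j}\Phi_x$ give
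$$\operatorname{Var}\langle x_j,x\rangle_n\lesssim\frac1n\iint\mathcal F(\omega-\omega')\,\Phi_{x_j}(\omega)\Phi_x(\omega')\,d\omega\,d\omega'.$$
Summing over $j$ proves (B.2). For an orthonormal basis of $\mathcal S$, the sample Gram matrix $\Sigma_n$ therefore satisfies $\mathbb E\|\Sigma_n-I\|_F^2\lesssim m^3/n\to0$. ∎

### B.3 Proof of Lemma 1

Put $N=m+p+k$. Let $\mathbf R$ and $\mathbf E$ be the $n\times N$ matrices formed by lags $1,\dots,N$ of $r_1$ and $e_1$. Their columns together span a space containing all ARX regressors.

Let $\Pi$ project onto the column space of $\mathbf R$. It has rank at most $N$ and is independent of the noise. Hence
$$\|\Pi e\|^2=O_p(N),\qquad \|\Pi\mathbf E\|_F^2=O_p(N^2),$$
where vector norms in this proof are Euclidean.

The expectation of $\mathbf E^T\mathbf E/n$ is bounded below, since $\Phi_{e_1}\ge c$. The deviation from it has Frobenius norm $O_p(N/\sqrt n)$. Thus $\mathbf E_\perp=(I-\Pi)\mathbf E$ satisfies $\mathbf E_\perp^T\mathbf E_\perp\ge cnI$ with probability tending to one.

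The entries of $\mathbf E^Te$ are martingale sums, so
$$\|\mathbf E_\perp^Te\|\le\|\mathbf E^Te\|+\|\Pi\mathbf E\|_F\|\Pi e\|=O_p(\sqrt{nN}+N^{3/2}).$$
The projection of $e$ onto the span of $\mathbf R$ and $\mathbf E$ therefore has squared length $O_p(m)$. The same is true of its projection onto the ARX regressors.

The residual $e^{\rm tr}=[V^o]_my-[W^o]_mu$ is within $O_p(d_m)$ of $e$ in $\|\cdot\|_n$. Since $\hat e$ is obtained by projecting the ARX regressors out of $e^{\rm tr}$, we get $\|\hat e-e\|_n=O_p(\delta_n)$.

Finally, apply $I-\Pi$ to $\hat e-e^{\rm tr}$ and use (7). The lower bound on $\mathbf E_\perp^T\mathbf E_\perp$ gives $\|\hat Q-Q^{\rm tr}\|_2=O_p(\delta_n)$, where $Q^{\rm tr}$ belongs to the truncated filters. Also $\|Q^{\rm tr}-1/h\|_2\lesssim d_m$. ∎

### B.4 Proof of Lemma 2

Choose an orthonormal basis $x_j=Q_je_1-P_jr_1$, $1\le j\le2m$, of the span of the ARX regressors. Let $\Sigma_n$ be its sample Gram matrix. Put $z_j=\langle x_j,\bar e\rangle_n$ and $z_j^e=\langle x_j,e\rangle_n$. Then
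$$\hat e=\bar e-\sum_ja_jx_j,\qquad a=\Sigma_n^{-1}z.$$
Both $z$ and $z^e$ have mean zero, and $\operatorname{Cov}z^e=\sigma^2I/n$. By (9) and (B.2), $\mathbb E\|z-z^e\|^2\lesssim m^2d_m^2/n=o(1/n)$. Thus $\|a\|=O_p(\sqrt{m/n})$, which proves part 1.

Let $\ell(q)$ be the vector with entries $q^{m+p}P_j(q)$. Lemma B1 gives $\|\ell(q)\|\lesssim|\Psi(q)|^m$ on the doubled disc. Since $a=z-(\Sigma_n-I)a$,
$$\bar{\mathsf P}-\hat{\mathsf P}=\ell^Tz^e+\ell^T(z-z^e)-\big((\Sigma_n-I)\ell\big)^Ta. \tag{B.3}$$
By (B.2), $\mathbb E\|(\Sigma_n-I)\ell\|^2\lesssim m^2\|\ell\|^2/n$.

Divide (B.3) by $\Psi^m$. The first term is $O_p(n^{-1/2})$. The other two are $o_p(n^{-1/2})$, because $m^3/n\to0$. These bounds hold at $q=-1$, and also in $L^2$ on the boundary of the doubled disc. Cauchy's formula gives the uniform bound in part 2.

By Lemma B1(3),
$$\int|\Psi(e^{i\omega})|^{2m}d\omega\asymp\gamma^{2m}m^{-1/2}, \tag{B.4}$$
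and the same holds for the integral over any fixed arc around $-1$. Outside $\mathcal U$, part 1 and Lemma B1(1) show that $|\hat P-\bar P|$ is exponentially smaller than $\Lambda_n$ on the circle. This completes part 2.

For part 3, take $j=m-k-1$ and $(V',W')=(-X,Y)\,q^{-j-1}T_j(q)$. The signal $V'y-W'u$ is a combination of ARX regressors, with $Q=0$ and $P=Aq^{-j-1}T_j$. Its norm is $O(1)$, whereas $|P(-1)|\gtrsim\gamma^m$. Hence $\|\ell(-1)\|\gtrsim\gamma^m$.

We use the Carbery–Wright inequality [15]. A nonzero polynomial $f$ of degree two in Gaussian variables satisfies
$$\Pr\big(|f|\le\epsilon(\mathbb Ef^2)^{1/2}\big)\lesssim\sqrt\epsilon,$$
with an absolute constant. Apply it to $f=\bar{\mathsf P}(-1)-\ell(-1)^Tz^e$, whose variance is at least $c\gamma^{2m}/n$. The remaining terms of (B.3) are $o_p(\gamma^m/\sqrt n)$. This proves part 3.

Under the hypothesis of part 4, Lemma B1(1) and part 2 show that $\sqrt n\,\hat{\mathsf P}/\Psi^m$ is bounded in probability on $\mathcal U$. So is its derivative on a smaller disc. By part 3, its value at $-1$ is bounded away from zero in probability. The two-sided bound follows, and (B.4) gives the last assertion. ∎

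### B.5 Proof of Lemma 3

*Step 1: the constraint at the closed-loop poles.* By Assumptions 1, 2 and 6, $\mathsf A=\mathsf F\mathsf Y+\mathsf B\mathsf X$ is coprime with both $\mathsf F$ and $\mathsf X$. Put $N=m+k$. A pair with $\deg\mathsf P<m+p$ and $\mathsf Q$ monic of degree $N$ comes from an ARX model if and only if
$$\mathsf X\mathsf P\equiv\mathsf F\mathsf Q\pmod{\mathsf A}. \tag{B.5}$$
Necessity follows from (8). Conversely, the identity
$$\mathsf X(\mathsf B\mathsf Q+\mathsf Y\mathsf P)=\mathsf A\mathsf Q-\mathsf Y(\mathsf F\mathsf Q-\mathsf X\mathsf P)$$
shows that (B.5) makes both quotients in (8) polynomials. They have the required degrees and constant terms.

Let $\Omega$ be the monic polynomial of degree $N$ that minimizes $\|\Omega e_1\|$. By orthogonality, the population ARX fit minimizes
$$\|(\mathsf Q-\Omega)e_1\|^2+\|\mathsf Pr_1\|^2 \tag{B.6}$$
subject to (B.5).

*Step 2: the values of $\Omega$ at these poles* (compare [11, Theorems 1 and 3]). Put $h_*(q)=h(1/q)$. This function is analytic and nonzero on the closed unit disc. The orthogonality of $\Omega$ means that, on the circle,
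$$\Omega hh_*=f_-+q^Nf_+,$$
where $f_-$ has only negative powers of $q$ and $f_+$ has only nonnegative powers.

Comparison with the truncation of $1/h$ gives $\|q^{-N}\Omega h-1\|_2\le m^{O(1)}\rho^m$. Since $f_+$ is the nonnegative part of $q^{-N}\Omega hh_*$, it follows that $\|f_+-h_*\|_2\le m^{O(1)}\rho^m$.

The function $f_-/h$ has only negative powers. Hence, for $|\lambda|<1$,
$$\frac{(\Omega h_*)^{(j)}(\lambda)}{j!}=\frac1{2\pi i}\oint_{|q|=1}\frac{q^Nf_+(q)}{h(q)(q-\lambda)^{j+1}}\,dq. \tag{B.7}$$
Let $\lambda$ be a root of $\mathsf A$ of multiplicity greater than $j$. The factor $A$ in $1/h$ cancels the pole at $\lambda$. For large $N$, the only poles of the integrand in the disc are roots of $F^oC^o$. Moving the contour to $|q|=\rho+1/N$ gives
$$|\Omega^{(j)}(\lambda)|\le m^{O(1)}\rho^m. \tag{B.8}$$
Under Assumption 7, move the contour past the dominant poles. For some $\rho'<\rho$,
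$$\Omega(\lambda)h_*(\lambda)=\sum_\xi\frac{c_\xi\,\xi^N}{\xi-\lambda}+O(\rho'^{\,m}),\qquad c_\xi=h_*(\xi)\operatorname{Res}_\xi\frac1h\ne0. \tag{B.9}$$

*Step 3: the upper bound.* Take $\mathsf Q=\Omega$ and $\mathsf P=\mathsf gT_{m-k}$. Here $\mathsf g$ has degree less than $p+k$ and interpolates $\mathsf F\Omega/(\mathsf XT_{m-k})$ at the roots of $\mathsf A$, with multiplicities. This pair is real and satisfies (B.5).

On discs of radius $1/m$ about those roots, $|T_{m-k}|\gtrsim(\rho/\tau)^m$. By Cauchy's estimates and (B.8), the coefficients of $\mathsf g$ are at most $m^{O(1)}\tau^m$. Since $|T_{m-k}|\le2$ on $\mathcal E$, minimality in (B.6) gives
$$\|\bar P\|_{\mathcal E}+\|\bar{\mathsf Q}-\Omega\|_2\le m^{O(1)}\tau^m. \tag{B.10}$$
Lemma B1 then gives $\|\bar P\|_2\le m^{O(1)}\kappa^m$.

*Step 4: the lower bound.* Fix a critical pole $\lambda$, choosing a nonreal one if possible. Let $\mathcal M$ consist of the orders for which the sum in (B.9) has modulus at least $\rho^m/m^2$.

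- If $\xi$ is real, the sum has one term, and $\mathcal M$ contains all large orders.
- If $\xi$ and $\lambda$ are both nonreal, then $|c_\xi|=|c_{\bar\xi}|$ and $|\xi-\lambda|\ne|\bar\xi-\lambda|$. The two terms cannot cancel, and again $\mathcal M$ contains all large orders.
- Otherwise the sum is a nonzero multiple of $\rho^m\cos(m\arg\xi+\varphi)$ for a fixed $\varphi$. Two consecutive cosines cannot both be small. The density statement follows from equidistribution.

Since $\tau<\rho$, (B.9) and (B.10) give $|\bar{\mathsf Q}(\lambda)|\gtrsim\rho^m/m^2$ for large $m\in\mathcal M$. By (B.5), the same bound holds for $|\bar{\mathsf P}(\lambda)|$.

The function $f=\bar{\mathsf P}/(\tau^m\Psi^{m+p})$ is analytic in the unit disc. It satisfies $|f|\le m^{O(1)}$ on the circle, by Lemma B1, and $|f(\lambda)|\gtrsim m^{-2}$. The Poisson inequality for $\log|f|$ at $\lambda$ shows that, on any fixed arc $\mathcal J$ around $-1$, we have $\max_{\mathcal J}|f|\ge m^{-O(1)}$. The exponent here depends on $\mathcal J$. Therefore
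$$\|\bar P\|_2\ge\frac{\max_{\mathcal J}|\bar P|}{\sqrt{m+p}}\ge m^{-O(1)}\,\tau^m\min_{\mathcal J}|\Psi|^m.$$
Take $m$th roots, let $m\to\infty$ in $\mathcal M$, and then shrink $\mathcal J$ to $-1$. ∎

### B.6 The regression and GN steps

The next lemma is a mean-square version of the perturbation argument in [8].

**Lemma B3.** Let Assumption 4 hold. Suppose that the spectral measure of $G^ou$ has at least $p_c+p_d$ support points. If $n^{-1/2}\le\zeta_n\to0$ and
$$\|\hat e-e\|_n+\|(\hat V-V^o)u\|_n+\|(\hat W-W^o)u\|_n=O_p(\zeta_n),$$
then $\hat\theta^{\rm sd}-\theta^o=O_p(\zeta_n)$.

*Proof.* The ideal regressors in (2) are lags of $W^ou$ and $V^ou$. Their linear combinations are
$$(F'B^o-B'F^o)(V^o/F^o)\,u,$$
where $F'$ and $B'$ have zero constant terms. By coprimeness, $F'B^o-B'F^o$ is nonzero unless $F'=B'=0$. It has at most $p_b+p_f-1$ roots on the circle. By Assumption 4, the limiting Gram matrix is positive definite.

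The sample correlations of the ideal regressors with $e$ are martingale averages of order $n^{-1/2}$. The actual regressors are within $O_p(\zeta_n)$ of the ideal ones. The residual at the true parameters is within $O_p(\zeta_n)$ of $e$. The normal equations give the rate for $(\hat F,\hat B)$.

It follows that $\hat F$ is stable with probability tending to one. The impulse response of $\hat B/\hat F-G^o$ is then bounded by $O_p(\zeta_n)$ times a fixed geometric sequence. Thus $\|(\hat B/\hat F)u-G^ou\|_n=O_p(\zeta_n)$, where the initial transient contributes $O_p(n^{-1/2})$.

The same argument now applies to (3). Its ideal linear combinations are $(C'D^o-D'C^o)G^ou/C^o$. ∎

The last lemma is the classical one-step argument. We include it because the version in [8] assumes full-band excitation.

**Lemma B4.** Under Assumption 4, one GN step from any estimator with error $o_p(n^{-1/4})$ is efficient.

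*Proof.* Let $\psi$ be the predictor gradient at $\theta^o$. A linear combination of its entries has the form $(G'u+H'e)/H^o$, where $G'$ and $H'$ are directional derivatives of $G$ and $H$. If its limiting mean square is zero, the part driven by $r$ forces $G'=0$, as in Lemma B3. Then $H'=0$, and coprimeness shows that the direction is zero. Hence $\mathcal I>0$.

Let $\tilde\theta$ be the initial error. Let $\hat\varepsilon$ and $\hat\psi$ be the prediction error and the gradient at the initial estimate. The predictor filters and their derivatives are uniformly exponentially stable near $\theta^o$. So, in $\|\cdot\|_n$,
$$\hat\varepsilon=e-\hat\psi^T\tilde\theta+O_p(\|\tilde\theta\|^2),\qquad \hat\psi=\psi+(\partial_\theta\psi)\tilde\theta+O_p(\|\tilde\theta\|^2).$$
Initial transients contribute $O_p(1/n)$ to the sample correlations. Moreover, $\langle\partial_\theta\psi,e\rangle_n=O_p(n^{-1/2})$. The error after one GN step is therefore
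$$\mathcal I^{-1}\langle\psi,e\rangle_n+o_p(n^{-1/2}).$$
The martingale central limit theorem applies, since the fourth moments are bounded. ∎
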